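# The Minimax Feedback Complexity of Reinforcement Learning Is Additive in the Dynamics and the Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Human feedback is the scarce resource in human-in-the-loop reinforcement learning (RL). Kong and Yang showed that the number of queries can be independent of the environment when the teacher's responses come from a class of small eluder dimension. This condition already fails for a single ReLU unit. For general reward classes, known bounds multiply the complexity of the dynamics by the complexity of the reward. We show that the two complexities add.

Consider a $d$-dimensional linear MDP with $A$ actions and horizon $H$, and any reward class of pseudo-dimension $v$. The minimax number of queries needed for an $\epsilon$-optimal policy is $\tilde\Theta(A(d+v)H^2/(\epsilon\Delta^2))$ for binary rewards with noise margin $\Delta$, and $\tilde\Theta(A(d+v)H^3/\epsilon^2)$ for real-valued rewards. The same rates hold for low-rank MDPs with unknown features and for known MDPs with pushforward coverability $d$. Our algorithm uses logarithmically many batches of feedback and certifies its own output. In contrast, the product $dv$ is unavoidable with one batch of queries, in standard RL with noisy rewards, and under ordinary coverability.

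## 1 Introduction

An agent that learns its task from a person usually fits a reward model to that person's answers and then optimizes the model (Christiano et al., 2017). The optimizer may drive the system anywhere. The model should therefore be accurate under every policy, including those that seek out its mistakes. How many more labels does this take than ordinary supervised learning?

Kong and Yang (2022) made the question precise by counting queries to the teacher separately from episodes in the environment. Their agent first explores without rewards and then asks whether selected actions are good or bad. It needs $\tilde O(H\dim^2(\mathcal F)/\Delta^2)$ queries, where $\mathcal F$ models the teacher's response probabilities and $\dim(\mathcal F)$ dominates its eluder dimension. The environment does not appear in this bound.

The eluder dimension of one ReLU unit, however, is exponential in the input dimension (Li et al., 2022). The pseudo-dimension, which governs supervised learning, is polynomial in the size of a ReLU network (Bartlett et al., 2019). If only the pseudo-dimension $v$ is bounded, existing arguments pay $v$ to learn on one distribution, and a further factor of at least $d$ to transfer to all policies.

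We remove this factor. The environment contributes only an additive cost, which is spent on auditing the reward model and does not depend on the model's size. Once $v\ge d$, the agent's control over the state distribution costs only logarithmic factors in feedback. Our contributions are as follows.

1. We give a two-phase algorithm whose feedback complexity is proportional to $A(d+v)$ for every reward class (Theorem 2). It allows signed features and unknown transitions. In the binary case it needs no model of the teacher's error rates.
2. We prove a lower bound that matches in $A,d,v,H,\epsilon$ and $\Delta$, up to logarithms (Theorem 3(a)).
3. We prove lower bounds proportional to $Adv$ for single-batch queries, for standard RL, and for MDPs with ordinary coverability $d$ (Theorem 3(b)–(d)). Iterated querying is thus provably more efficient than both one-shot labeling and a noisy reward signal.
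4. Our audit is sound without realizability. If the reward class is wrong, then with high probability the algorithm either reports failure or still returns an $\epsilon$-optimal policy.

### 1.1 Related Work

**Feedback-Efficient RL.** We adopt the teacher and the two-phase protocol of Kong and Yang (2022). Wang, Liu and Jin (2023) give a black-box interface whose query count is quadratic in the eluder dimension. Related results for preferences assume linear rewards or bounded eluder dimension (Zhan et al., 2024; Sekhari et al., 2023). When the eluder dimension is small, these bounds can be smaller than ours. Theorem 3(a) shows that our dependence on $d$ and $\epsilon$ is necessary for general classes.

**Coverage and Low-Rank MDPs.** Bounds for general function approximation multiply a structural parameter by the log-size of a function class (Jin, Liu and Miryoosefi, 2021; Xie et al., 2023). Linear MDPs are studied by Jin et al. (2020). Pushforward coverability comes from Xie and Jiang (2021) and Amortila et al. (2024). For exploration we use Wang et al. (2020) and Agarwal et al. (2020). Conditioning on the previous state-action pair is a standard device in this literature.

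**Multi-Distribution Learning.** The closest idea to ours is collaborative PAC learning. There, $\tilde O((k+v)/\epsilon)$ noiseless samples suffice to learn on $k$ distributions (Blum et al., 2017; Chen et al., 2018; Nguyen and Zakynthinou, 2018). We use the reweighting scheme of these papers. Zhang and Zhou (2025) study active variants, and Haghtalab et al. (2025) study the number of rounds. These results scale with $k$, whereas we face one distribution per state-action pair. Hanashiro et al. (2026) show that label noise can destroy the additive rate because testing becomes expensive. Our Theorem 3(d) is in the same spirit, and our upper bound avoids the obstacle by repeating questions.

## 2 Preliminaries

### 2.1 Episodic Markov Decision Process

The MDP has states $\mathcal S$, actions $\mathcal A$ with $A=|\mathcal A|\ge2$, horizon $H$, transitions $P_h$ and a fixed initial state $s_1$. We take $\mathcal S$ finite to avoid measurability issues. No bound depends on $|\mathcal S|$.

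Let $\mathcal X=\mathcal S\times\mathcal A$. Policies may be randomized and history dependent, and $\omega_h^\pi$ is the law of $(s_h,a_h)$ under $\pi$. For $g=(g_h)$ let $V^\pi(g)=\mathbb E_\pi\sum_hg_h(s_h,a_h)$. The true reward is $r=(r_h)$, and $\hat\pi$ is $\epsilon$-optimal if $V^{\hat\pi}(r)\ge\max_\pi V^\pi(r)-\epsilon$.

**Assumption 1 (Dynamics).** One of the following holds.

- **(L) Linear MDP.** $P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle$, where $\phi:\mathcal X\to\mathbb R^d$ is known and $\mu_h$ is unknown. Moreover $\|\phi\|_2\le1$, and $\|\sum_{s'}\mu_h(s')\psi(s')\|_2\le\sqrt d$ for all $\psi:\mathcal S\to[0,1]$.
- **(C) Pushforward coverability.** $P$ is known, and $\sum_{s'}\max_{s,a}P_h(s'|s,a)\le d$ for all $h$.

Appendix D.1 replaces knowledge of $P$ in (C) by a learned model.

### 2.2 The Teacher

A *query* shows the teacher a pair $x\in\mathcal X$ visited at some step $h$. The answer is a $\mathrm{Bernoulli}(f_h^*(x))$ bit. Answers are independent, also when a query is repeated. A *batch* is a list of queries fixed before any of its answers is seen.

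**Assumption 2 (Feedback).** One of the following holds.

- **(B) Binary rewards.** $r_h=\mathbf 1\{f_h^*>1/2\}$, and $|f_h^*-1/2|\ge\Delta$ everywhere for a known $\Delta>0$.
- **(G) Graded rewards.** $r_h=f_h^*$, with no margin.

**Assumption 3 (Realizability).** Each $r_h$ lies in a known closed class $\mathcal R\subseteq[0,1]^{\mathcal X}$ of pseudo-dimension at most $v$. Under (B) the class is binary, so this is its VC dimension.

**Additional Notation.** $\tilde O$ hides factors polylogarithmic in the problem parameters, and $c$ denotes a sufficiently large absolute constant. We set

$$\tau=\Delta^{-2},\quad\Psi=\frac{H^2}{\epsilon\Delta^2}\quad\text{under (B)};\qquad\qquad\tau=1,\quad\Psi=\frac{H^3}{\epsilon^2}\quad\text{under (G)}.$$

## 3 Technical Overview

Fix a step $h$. Call $z=(s_{h-1},a_{h-1})$ the *parent* of the *item* $x=(s_h,a_h)$. If $a_h$ is uniform, the item has law $P_z(s,a)=P_{h-1}(s|z)/A$. A reward model that is accurate under every $P_z$ is accurate under every policy, up to a factor $A$.

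### 3.1 Phase 1: Unsupervised Exploration

Exploration produces a distribution over parents under which any set of mass $\beta$ is rarely reached by any policy. Here $1/\beta$ is polynomially large. Phase 2 depends on $\beta$ only through $\log(1/\beta)$, so crude exploration costs almost no feedback.

### 3.2 Phase 2: Active Reward Learning

In each round we train a model, audit it, and double the weight of the parents that fail the audit. The median of $O(\log(1/\beta))$ models is then accurate for all but a $\beta$ fraction of the parents.

The difficulty lies in the audit. To verify squared error $O(\alpha)$, it may spend only $\tilde O(\tau d/\alpha)$ queries. There are three obstacles.

1. There are too many parents to test separately, and each may have been seen only once. We test all of them with one shared sample, using weights that may be negative.
2. Signed weights would normally require $d/\alpha^2$ samples. We train on the same tilted distribution on which we audit. Small training error then forces small variance for most parents. A quadratic correction keeps the test sound for the others.
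3. A single noisy answer does not separate the model's error from the teacher's noise, and denoising every graded label would cost another factor $1/\alpha$. We repeat each question a random number of times, with polylogarithmic mean.

## 4 Pool-Based Active Reward Learning

In this section we drop the index $h$. Let $Z$ be a finite set of parents with a known, fully supported distribution $w_1$. For a distribution $w$ on $Z$, let $w\otimes P$ be the law of $(z,x)$ with $z\sim w$ and $x\sim P_z$. The learner receives unlabeled independent draws from $w_1\otimes P$.

Write $P_z\psi=\mathbb E_{x\sim P_z}\psi(x)$. Assumption 1 takes the following form.

- Under (L), vectors $\phi_z$ with $\|\phi_z\|_2\le1$ are known. For each $\psi:\mathcal X\to[0,1]$ there is $\theta$ with $\|\theta\|_2\le\sqrt d$ and $P_z\psi=\phi_z^\top\theta$ for all $z$.
- Under (C), the laws $P_z$ are known and $\sum_x\max_zP_z(x)\le d$.

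For a model $g$, let $L_g(x)=(g(x)-r(x))^2$. Fix $\alpha,\beta,\delta\in(0,1/2)$.

### 4.1 Algorithm

The algorithm has two ingredients, both constructed in Appendix A.

**Lemma 1 (Audit design).** For every fully supported $w$, one can compute a density $p$ with respect to $w\otimes P$, weights $\kappa_z:Z\times\mathcal X\to\mathbb R$, and a set $Z_w$ with $w(Z_w)\ge63/64$. With $\nu=p\cdot(w\otimes P)$, they satisfy:

1. $1/2\le p\le65d/\alpha^2$;
2. $\sum_zw(z)\kappa_z(u)^2\le d$ for every $u$;
3. for $z\in Z_w$, we have $|\kappa_z|\le8d$ and $|\mathbb E_\nu[\kappa_z\psi]-P_z\psi|\le\alpha$ for all $\psi:\mathcal X\to[0,1]$.

**Lemma 2 (Probe).** Let $g:\mathcal X\to[0,1]$, with $g$ binary under (B). For any $x$, using $O(\tau\log^2(1/\alpha))$ queries in expectation, one can generate a bit whose mean $\bar Y(x)$ satisfies

$$L_g(x)-\alpha\le\bar Y(x)\le9L_g(x)+\alpha .$$

The queries form one batch and do not depend on $g$.

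> **Algorithm 1: Train and Audit$(\alpha,\beta,\delta)$**
>
> Let $T$ be the least odd integer that is at least $8\log(2/\beta)$, and set
> $$m=\Big\lceil c\,\frac{v\log(1/\alpha)+\log(4T/\delta)}{\alpha}\Big\rceil,\qquad n=\Big\lceil\frac{16d}{\alpha}\log\frac{512T}{\beta\delta}\Big\rceil,\qquad F\equiv0 .$$
> For $t=1,\dots,T$:
>
> 1. Set $w_t(z)\propto w_1(z)2^{F(z)}$. Obtain $\nu_t$, $\kappa$ and $Z_{w_t}$ from Lemma 1.
> 2. **Train.** Draw $m$ items from $\nu_t$. Label each with one answer under (G), or with the majority of $\lceil\Delta^{-2}\log(4mT/\delta)\rceil$ answers under (B). Let $g_t\in\mathcal R$ be a least-squares fit.
> 3. **Audit.** Draw fresh $u_1,\dots,u_n\sim\nu_t$, and probe $g_t$ at their items to get bits $Y_i$. With $W_i(z)=\kappa_z(u_i)Y_i$, set
> $$\hat q_t(z)=\frac1n\sum_{i=1}^n\Big(W_i(z)+\frac{W_i(z)^2}{16d}\Big).$$
> 4. A parent $z$ *passes* if $z\in Z_{w_t}$ and $\hat q_t(z)\le1500\alpha$. Increase $F(z)$ by one for every other parent.
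>
> If $w_1\{z:F(z)\ge T/4\}>\beta/2$, report failure. Otherwise return the pointwise median $\hat r$ of $g_1,\dots,g_T$.

Draws from $\nu_t$ are obtained by rejection sampling. The algorithm also reports failure if it exceeds the budgets for draws and queries set in Appendix A.

### 4.2 Theoretical Guarantee

**Theorem 1.** Let $C_0=6012$. Under Assumptions 1 and 2, Algorithm 1 makes $\tilde O(\tau(d+v)/\alpha)$ queries in $T$ batches, and uses at most $N=\mathrm{poly}(d,v,1/\alpha,1/\beta,\log(1/\delta))$ unlabeled draws. Moreover:

(a) With probability at least $1-\delta$, it either reports failure or returns $\hat r$ with

$$w_1\{z:P_zL_{\hat r}>C_0\alpha\}\le\beta .$$

(b) Under Assumption 3, it reports failure with probability at most $2\delta$.

**Proof Sketch.** Up to $O(\alpha)$, the statistic $\hat q_t(z)$ is an upper confidence bound on $P_zL_{g_t}$. This gives (a). Its excess is controlled by a variance term divided by $d$. By Lemma 1(2), the $w_t$-average of that quantity is of the order of the training error. So most of the weight passes in every round, and a potential argument gives (b).

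## 5 Online RL with Active Reward Learning

Let $\epsilon\in(0,H]$. Set $\eta=\epsilon/(4H)$ under (B) and $\eta=(\epsilon/(4H))^2$ under (G). Let $\zeta=\min\{\eta/2,\ \epsilon/(8H^2)\}$.

### 5.1 Exploration Phase

We first find, for each $h$, a policy whose step-$h$ law $\rho_h$ satisfies

$$\rho_h(E)\le2\beta\quad\Longrightarrow\quad\max_\pi\omega_h^\pi(E)\le\zeta\qquad\text{for all }E\subseteq\mathcal X.\tag{1}$$

Lemma 5 achieves this with $1/\beta$ polynomial. For each $h<H$, we then run the corresponding policy for $2K$ episodes, taking a uniform action at step $h+1$. Here $K$ is a sufficiently large polynomial. Half of these episodes form the pool of parent-item pairs for step $h+1$. The other half are reserved for planning at step $h$.

### 5.2 Reward Learning and Planning Phase

> **Algorithm 2: Learn and Plan**
>
> 1. For all $h$ in parallel, run Algorithm 1 with $\alpha=\eta/(2C_0A)$ to obtain $\hat r_h$. Report failure if any run does.
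>    - Under (C), take $w_1=\rho_{h-1}$ and read the draws from the pool.
>    - Under (L), take $w_1$ uniform on the $K$ pool indices and draw pool entries without replacement.
>    - For $h=1$, use one dummy parent. Its item law is known, so (C) applies.
> 2. Under (C), return an optimal policy for $\hat r$.
> 3. Under (L), set $\hat Q_H=\hat r_H$, and write $\hat V_h=\max_a\hat Q_h(\cdot,a)$. For $h=H-1,\dots,1$, regress $\hat V_{h+1}(s_{h+1})$ on $\phi(s_h,a_h)$ over $\|\theta\|_2\le H\sqrt d$, using the reserved episodes. Clip the fit to $[0,H-h]$ and add $\hat r_h$ to get $\hat Q_h$. Return the greedy policy.

### 5.3 Theoretical Guarantee

**Theorem 2.** Under Assumptions 1–3, the algorithm returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses

$$\tilde O\big(A(d+v)\Psi\big)$$

queries in $O(\log(dAH/(\epsilon\delta)))$ batches, and $\mathrm{poly}(d,v,A,H,1/\epsilon,\log(1/\delta))$ reward-free episodes. Without Assumption 3, the probability that it returns a policy that is not $\epsilon$-optimal is still at most $\delta$.

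**Remark 1.** Under (L), the algorithm runs in polynomial time apart from $HT$ least-squares calls over $\mathcal R$. The proof uses training only through the bound $\mathbb E_{\nu_t}L_{g_t}\le\alpha$. Any passive or active learner with this guarantee can be substituted.

**Remark 2.** Kong and Yang assume that $f_h^*$ lies in a class $\mathcal F$ and has margin $\Delta$. Two such functions within sup-distance $\Delta$ induce the same reward. Theorem 2 therefore applies with $v=\log_2\mathcal N(\mathcal F,\Delta/2)$, where $\mathcal N$ is the sup-norm covering number. Neither bounded eluder dimension nor non-negative features are needed.

**Proof Sketch.** By Theorem 1 and (1), every policy rarely meets a parent with large error. At every other parent, the expected error under any choice of action is at most $AC_0\alpha$. Thus $\hat r$ evaluates all policies accurately, and planning needs no further feedback.

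## 6 Lower Bounds

Let $M=\lfloor H/(2+\lfloor\log_2d\rfloor)\rfloor$, and let $\Psi_M$ be $\Psi$ with $H$ replaced by $M$. When $M\ge1$, the two differ by a factor polylogarithmic in $d$.

**Theorem 3.** Suppose $M\ge1$, $\epsilon\le M/100$ and $\Delta\le1/4$. For each statement below there are an MDP, known to the learner, and a class of pseudo-dimension at most $v$. The statement holds for every learner that finds an $\epsilon$-optimal policy with probability at least $15/16$ for all teachers satisfying Assumptions 2 and 3.

(a) **Adaptive queries.** The learner needs $\Omega(A(d+v)\Psi_M)$ queries.

(b) **One batch.** If it uses a single batch, it needs $\Omega(Adv\Psi_M)$ queries.

(c) **Ordinary coverability.** The MDP satisfies $\sum_s\max_\pi\Pr_\pi(s_h=s)\le d$ for all $h$, yet the learner needs $\Omega(Adv\Psi_M)$ adaptive queries.

(d) **Standard RL.** Assume (G), $d\ge2$ and $v\ge c\log(dA)$. Suppose the only feedback is one answer after each executed action. Then the learner needs $\Omega(AdvM^2/\epsilon^2)$ episodes, and hence $\Omega(Adv\Psi_M)$ answers.

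Statements (a)–(c) hold under both (B) and (G). The MDPs in (a), (b) and (d) satisfy both (L) and (C).

## 7 Conclusions and Discussion

For general reward classes in linear MDPs, the minimax feedback complexity is a learning cost plus an auditing cost. Logarithmically many rounds of retraining and auditing attain it, and one round does not. Some restriction on the dynamics is necessary: the product returns in Theorem 3(c), where a random context persists while the agent steers.

Two limitations remain. Our episode bound is a polynomial of large degree, and we do not know whether optimal feedback and optimal episode counts can be attained together. Also, the probe relies on independent repeated answers, such as those of different annotators. It does not cover a teacher whose mistakes persist.

---

**Guide to the appendices.** Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D contains extensions.

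## A Proof of Theorem 1

We use a standard regression bound (Györfi et al., 2002, Theorems 9.4 and 11.4).

**Lemma 3.** Let $\mathcal G$ be a closed class of $[0,1]$-valued functions whose empirical $L_1$ covering numbers at every radius $t\le1/2$ are $(1/t)^{O(v)}$. This holds if its pseudo-dimension is at most $v$. Suppose $y\in[0,1]$ and $\mathbb E[y|x]=g^*(x)$ with $g^*\in\mathcal G$. Then least squares on $c(v\log(1/\alpha)+\log(1/\delta))/\alpha$ independent examples returns $g$ with $\mathbb E(g-g^*)^2\le\alpha$, with probability at least $1-\delta$.

**Proof of Lemma 1.** The tilt below is a form of leverage-score sampling (see Cohen and Migliorati, 2017). In both cases we define functions $k_z(u)$ and $\ell(u)$ of $u=(z',x)$ such that

$$\sum_zw(z)k_z(u)^2\le\ell(u)\le\frac{64d^2}{\alpha^2},\qquad\bar\ell:=\mathbb E_{w\otimes P}\,\ell\le d.\tag{2}$$

We then put $p=(d+\ell)/(d+\bar\ell)$ and $\kappa_z=k_z/p$. We have $p\le1+\ell/d$ and

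$$p\ge\frac{d+\ell}{2d}\ge\max\Big\{\frac12,\ \sqrt{\frac\ell d},\ \frac{\ell}{2d}\Big\}.\tag{3}$$

Properties 1 and 2 follow. Also $\mathbb E_\nu[\kappa_z\psi]=\mathbb E_{w\otimes P}[k_z\psi]$. It remains to verify (2) and property 3.

*Case (L).* Let $\lambda=(\alpha/(8d))^2$ and $\Sigma=\lambda I+\sum_zw(z)\phi_z\phi_z^\top$. Define

$$k_z(u)=\phi_z^\top\Sigma^{-1}\phi_{z'},\qquad\ell(u)=\|\phi_{z'}\|_{\Sigma^{-1}}^2,\qquad Z_w=\{z:\|\phi_z\|^2_{\Sigma^{-1}}\le64d\}.$$

Condition (2) follows from $\sum_zw(z)\phi_z\phi_z^\top\preceq\Sigma$ and $\Sigma\succeq\lambda I$. Markov's inequality gives $w(Z_w)\ge63/64$.

Let $z\in Z_w$. By Cauchy–Schwarz and (3), $|\kappa_z|\le\sqrt{64d}\,\sqrt\ell/p\le8d$. If $P_{z'}\psi=\phi_{z'}^\top\theta$ for all $z'$, then

$$\mathbb E_{w\otimes P}[k_z\psi]=\phi_z^\top\Sigma^{-1}(\Sigma-\lambda I)\theta=P_z\psi-\lambda\phi_z^\top\Sigma^{-1}\theta .$$

The last term has magnitude at most $\lambda\sqrt{64d}\sqrt{d/\lambda}=\alpha$.

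*Case (C).* Let $\bar P=\sum_zw(z)P_z$ and $P^+=\max_zP_z$. Let $X_0=\{x:0<P^+(x)\le64d\bar P(x)/\alpha\}$. Define

$$k_z(u)=\mathbf 1_{X_0}(x)\frac{P_z(x)}{\bar P(x)},\qquad\ell(u)=\mathbf 1_{X_0}(x)\frac{P^+(x)}{\bar P(x)},\qquad Z_w=\{z:P_z(X_0^c)\le\alpha\}.$$

We have $0\le k_z\le\ell$, $\sum_zw(z)k_z\le1$ and $\sum_xP^+(x)\le d$, which give (2). Since $\bar P(X_0^c)\le\alpha/64$, Markov's inequality gives $w(Z_w)\ge63/64$. By (3), $0\le\kappa_z\le2d$. Finally, $\mathbb E_{w\otimes P}[k_z\psi]=P_z(\psi\mathbf 1_{X_0})$, which is within $\alpha$ of $P_z\psi$ for $z\in Z_w$. ∎

**Proof of Lemma 2.** Under (B), take the majority of $\lceil\Delta^{-2}\log(1/\alpha)\rceil$ answers, and output $1$ if it differs from $g(x)$. By Hoeffding's inequality, the majority equals $r(x)$ with probability at least $1-\alpha$.

Under (G) we randomize the precision, as in multilevel Monte Carlo (Rhee and Glynn, 2015). Draw $U$ uniformly from $[0,1]$. If $U\le\alpha/2$, output $0$. Otherwise let $\bar y$ be the average of $\lceil5\log(4/\alpha)/U\rceil$ answers, and output $\mathbf 1\{|\bar y-g(x)|>2\sqrt U/3\}$.

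Given $U>\alpha/2$, we have $|\bar y-r(x)|\le\sqrt U/3$ with probability at least $1-\alpha/2$. On that event the output is $1$ if $U<L_g(x)$, and $0$ if $U\ge9L_g(x)$. This proves both inequalities. The expected number of queries is at most $1+5\log(4/\alpha)\log(2/\alpha)$. ∎

**Lemma 4 (Audit).** Condition on everything before the audit of round $t$. Let $\bar Y$ be the probe mean for $g_t$, and let $\sigma_z=\mathbb E_{\nu_t}[\kappa_z^2\bar Y]$. For each $z\in Z_{w_t}$, with probability at least $1-\beta\delta/(256T)$,

$$P_z\bar Y-2\alpha\ \le\ \hat q_t(z)\ \le\ P_z\bar Y+\frac{\sigma_z}{4d}+2\alpha.\tag{4}$$

*Proof.* The variables $y_i=W_i(z)/(16d)$ are independent and lie in $[-1/2,1/2]$. They satisfy $\sum_i(y_i+y_i^2)=n\hat q_t(z)/(16d)$. On this interval,

$$e^{-y-y^2}\le1-y,\qquad e^{y+y^2}\le1+y+4y^2 .$$

The second inequality follows from $e^s\le1+s+s^2$ for $s\le1$. Taking expectations and applying Markov's inequality shows that each of the events

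$$\hat q_t(z)\le\mathbb EW_1(z)-\alpha,\qquad\hat q_t(z)\ge\mathbb EW_1(z)+\frac{\mathbb EW_1(z)^2}{4d}+\alpha$$

has probability at most $e^{-n\alpha/(16d)}\le\beta\delta/(512T)$. Now use $\mathbb EW_1(z)^2=\sigma_z$ and $|\mathbb EW_1(z)-P_z\bar Y|\le\alpha$. ∎

**Proof of Theorem 1.** First ignore the budgets. Imposing them can only replace an output by a report of failure. Let $I_t$ be the set of $z\in Z_{w_t}$ that violate (4).

*Soundness.* By Lemma 4 and Markov's inequality, $w_1(\bigcup_tI_t)\le\beta/2$ with probability at least $1-\delta$. Consider $z\notin\bigcup_tI_t$ with $F(z)<T/4$. In each round in which $z$ passes, Lemma 2 and (4) give $P_zL_{g_t}\le1503\alpha$.

For any $x$, at least half of the rounds satisfy $L_{g_t}(x)\ge L_{\hat r}(x)$, because $\hat r(x)$ is the median. The parent $z$ passes in at least $T/4$ of these rounds. Hence

$$L_{\hat r}(x)\le\frac4T\sum_{t:\ z\text{ passes}}L_{g_t}(x),$$

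and so $P_zL_{\hat r}\le6012\alpha$. Unless failure is reported, the parents not covered by this argument have $w_1$-mass at most $\beta$. This proves (a).

*Progress.* Assume $r\in\mathcal R$. By Lemma 3, together with Hoeffding's inequality under (B), all rounds satisfy $\mathbb E_{\nu_t}L_{g_t}\le\alpha$ with probability at least $1-\delta/2$. By Lemma 4 and Markov's inequality, all rounds satisfy $w_t(I_t)\le1/64$ with probability at least $1-\delta/4$.

On these events $\mathbb E_{\nu_t}\bar Y\le10\alpha$. Properties 1 and 2 of Lemma 1 then give

$$\sum_zw_t(z)\Big(P_z\bar Y+\frac{\sigma_z}{4d}\Big)\le\Big(2+\frac14\Big)\mathbb E_{\nu_t}\bar Y\le22.5\,\alpha .$$

So the quantity in parentheses on the left exceeds $1440\alpha$ on a set of $w_t$-mass at most $1/64$. Every parent in $Z_{w_t}\setminus I_t$ outside this set passes. The parents that do not pass thus have $w_t$-mass at most $3/64$.

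It follows that $\sum_zw_1(z)2^{F(z)}\le(1+3/64)^T$ at the end. Therefore

$$w_1\{F\ge T/4\}\le(1+3/64)^T2^{-T/4}\le e^{-T/8}\le\beta/2 .$$

*Budgets.* The density of $\nu_t$ with respect to $w_1\otimes P$ is known and is at most $B=65d\,2^T/\alpha^2$. Rejection sampling accepts each draw with probability $1/B$. By a Chernoff bound, $N=\lceil8B(T(m+n)+\log(2/\delta))\rceil$ draws suffice with probability at least $1-\delta/2$. This is polynomial, since $2^T=\mathrm{poly}(1/\beta)$.

Training uses $\tilde O(\tau v/\alpha)$ queries. The costs of the probes are independent and bounded by $O(\tau\log(1/\alpha)/\alpha)$. By a Chernoff bound, their sum is $O(\tau Tn\log^2(1/\alpha))$ with probability at least $1-\delta/2$.

Taking these values as the budgets proves (b). The queries of a round form one batch, since the probe's queries do not depend on $g_t$. ∎

## B Proof of Theorem 2

Each high-probability statement below is applied with confidence parameter $\delta'=\delta/(cH)$.

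### B.1 Exploration

**Lemma 5.** With probability $1-O(\delta')$, polynomially many reward-free episodes yield policies satisfying (1), with $1/\beta=\mathrm{poly}(d,A,H,1/\zeta,\log(1/\delta))$.

*Proof. Case (C).* Let $\omega^+(z)=\max_\pi\omega_h^\pi(z)$, so that $\sum_z\omega^+(z)\le dA$. Restrict all sums to the support of $\omega^+$. Choose $\rho_h$ to maximize $\sum_z\omega^+(z)\log\rho(z)$ over the compact convex set $\{\omega_h^\pi\}_\pi$. First-order optimality gives, for every $\pi$,

$$\sum_z\frac{\omega_h^\pi(z)^2}{\rho_h(z)}\le\sum_z\frac{\omega^+(z)\omega_h^\pi(z)}{\rho_h(z)}\le dA .$$

By Cauchy–Schwarz, $\omega_h^\pi(E)^2\le dA\rho_h(E)$, which gives (1).

*Case (L).* Run Algorithm 1 of Wang et al. (2020) for $K_0$ episodes. Let $\pi^k$ be its policies, let $\phi_h^k$ be the observed features, and put $\Lambda_h=I+\sum_k\phi_h^k(\phi_h^k)^\top$.

Their Lemma 3.2 bounds the optimal value of a reward that dominates $\|\phi\|_{\Lambda_h^{-1}}$. It gives, with probability at least $1-\delta'$,

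$$\max_\pi\sum_h\mathbb E_\pi\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\le\sqrt{\Gamma/K_0},\qquad\Gamma=O\big(d^3H^4\log(dK_0H/\delta')\big).$$

Let $\bar\pi$ be the uniform mixture of the $\pi^k$, and let $\iota=1+\log(dH/\delta')$. For adapted matrices $0\preceq X_k\preceq I$, the process $\mathrm{tr}\exp\sum_k(X_k-(e-1)\mathbb E_{k-1}X_k)$ is a supermartingale (Tropp, 2011). Hence, with probability at least $1-\delta'$, for all $h$,

$$\Lambda_h\preceq2K_0\,\mathbb E_{\bar\pi}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]+\iota I .$$

Define $\rho_h$ by following $\bar\pi$ up to $s_h$ and then acting uniformly. For $h=1$ we have $\omega_1^\pi\le A\rho_1$.

For $h\ge2$, let $\psi(s)=\mathbf 1\{\exists a:(s,a)\in E\}$. Then $P_{h-1}\psi=\phi^\top\theta$ takes values in $[0,1]$, with $\|\theta\|_2^2\le d$. Also $\mathbb E_{\bar\pi}\psi(s_h)\le A\rho_h(E)$. Thus $\|\theta\|^2_{\Lambda_{h-1}}\le2K_0A\rho_h(E)+d\iota$, and

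$$\omega_h^\pi(E)\le\mathbb E_\pi\psi(s_h)\le\sqrt{\Gamma/K_0}\,\|\theta\|_{\Lambda_{h-1}}\le\sqrt{\Gamma\big(2A\rho_h(E)+d\iota/K_0\big)} .$$

Take $K_0\ge2d\iota\Gamma/\zeta^2$ and $\beta=\zeta^2/(8A\Gamma)$. ∎

### B.2 Analysis of the Reward Error

**Lemma 6.** Suppose (1) holds with $\zeta\le\eta/2$, and fix $h$. Step 1 of Algorithm 2 uses $\tilde O(\tau A(d+v)/\eta)$ queries at step $h$. With probability $1-O(\delta')$, it either reports failure or returns $\hat r_h$ with

$$\max_\pi\mathbb E_\pi\big(\hat r_h(s_h,a_h)-r_h(s_h,a_h)\big)^2\le\eta .$$

Under Assumption 3, it reports failure with probability $O(\delta')$.

*Proof.* Let $E=\{z:P_zL_{\hat r_h}>C_0\alpha\}$. For $h=1$, Theorem 1 shows that the dummy parent is not in $E$, so the error is at most $AC_0\alpha\le\eta$. For $h\ge2$ we claim that $\rho_{h-1}(E)\le2\beta$. Under (C) this follows directly from Theorem 1.

Under (L), condition on the pool's parents $z_1,\dots,z_K$. Their items are independent with laws $P_{z_i}$. Theorem 1 applies to an ideal process that draws $N$ indices with replacement and generates a fresh item each time. The actual process is the ideal one conditioned on the indices being distinct. If $K\ge N^2$, this event has probability at least $1/2$, so the error probabilities in Theorem 1 at most double.

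Thus $E$ contains at most a $\beta$ fraction of the $z_i$. By linearity, $E$ is a halfspace in the features $\phi$, however complicated $\hat r_h$ is. Halfspaces have VC dimension $d+1$. Uniform convergence therefore proves the claim once $K\ge c(d+\log(1/\delta'))/\beta^2$.

Given the parent $z$, any policy has expected loss at most $\min\{1,AP_zL_{\hat r_h}\}$. Its overall expected loss is thus at most $\omega_{h-1}^\pi(E)+AC_0\alpha\le\zeta+\eta/2\le\eta$. ∎

### B.3 Analysis of the Planning Error

Under (C) planning is exact. Under (L), let $e_h=\hat Q_h-\hat r_h-P_h\hat V_{h+1}$, with $\hat V_{H+1}=0$. The function $\hat V_{h+1}$ is independent of the episodes reserved for step $h$, and $P_h\hat V_{h+1}$ belongs to the regression class.

Apply Lemma 3 to this class, rescaled to $[0,1]$. Clipping only reduces the error, so a polynomial $K$ gives $\mathbb E_{\rho_h}e_h^2\le2\beta\zeta^2$ with probability $1-\delta'$. By Markov's inequality and (1), every policy has $|e_h|>\zeta$ with probability at most $\zeta$. Since $|e_h|\le H$, we get $\mathbb E_\pi|e_h|\le2H\zeta$.

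Telescoping gives $\hat V_1(s_1)-V^\pi(\hat r)\ge\sum_h\mathbb E_\pi e_h$, with equality for the greedy policy $\hat\pi$. Hence, for every $\pi$,

$$V^\pi(\hat r)-V^{\hat\pi}(\hat r)\le4H^2\zeta\le\epsilon/2.\tag{5}$$

**Proof of Theorem 2.** Take a union bound over the events above, and suppose no failure is reported. Under (B) the absolute and squared errors coincide, and under (G) we use Jensen's inequality. In both cases Lemma 6 gives $|V^\pi(\hat r)-V^\pi(r)|\le\epsilon/4$ for every $\pi$. By (5), $\hat\pi$ is $\epsilon$-optimal.

Assumption 3 is needed only to rule out a report of failure. The total number of queries is $\tilde O(H\tau A(d+v)/\eta)=\tilde O(A(d+v)\Psi)$. They form $T=O(\log(1/\beta))$ batches. ∎

## C Proof of Theorem 3

### C.1 The Environments

Round $d$ down to a power of two. The episode consists of $M$ consecutive gadgets, each of length $2+\log_2d$, followed by idle steps.

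A gadget starts with one step at a root state. The agent then makes $\log_2d$ binary choices, where action $1$ means left and every other action means right. These choices select a leaf $i\in[d]$. The agent arrives at a state $(i,j)$, where the context $j$ is uniform in a finite set $J$. It takes one more action and returns to the root.

There are two variants.

- In the *fresh* variant, $j$ is drawn after the leaf is selected. At each step there are at most $d$ distinct next-state distributions. So (C) holds, and (L) holds with one-hot features.
- In the *persistent* variant, $j$ is drawn on leaving the root and stays visible throughout the gadget. Then $\sum_s\max_\pi\Pr_\pi(s_h=s)\le d$.

Every policy has the same occupancy measures as a mixture of deterministic Markov policies. Drawing from this mixture preserves expected suboptimality. When bounding that expectation from below, we may therefore assume the output is deterministic and Markov.

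### C.2 Proof of (a), (b) and (c)

**Lemma 7.** Consider $G$ disjoint cells of $N$ items each. Each cell contains one independent, uniformly placed needle. A query returns a Bernoulli bit with mean $1/2+\gamma$ at a needle and $1/2-\gamma$ elsewhere, where $\gamma\le1/4$. Suppose an algorithm makes at most $Q=GN/(6000\gamma^2)$ queries in expectation and selects at most half of each cell. Then it misses at least $G/4$ needles in expectation.

*Proof.* Let $q=8Q/G$. The expected number of cells that receive more than $q$ queries is at most $G/8$.

Fix a cell. Modify the algorithm so that it halts and selects nothing rather than exceed $q$ queries there. Let $\mathbb P_x$ be its law when the cell's needle is $x$, and $\mathbb P_0$ its law when that needle is removed.

One query to $x$ contributes at most $22\gamma^2$ to the KL divergence, so $\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le22\gamma^2q$. By the inequalities of Pinsker and Jensen,

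$$\frac1N\sum_x\mathbb P_x(x\text{ is selected})\le\frac12+\sqrt{\frac{11\gamma^2q}{N}}\le\frac58 .$$

The original algorithm therefore selects at most $5G/8+G/8$ needles in expectation. ∎

Let $f_h^*=1/2-\gamma+2\gamma\mathbf 1_{E_h}$, where $E_h$ is a set of at most $v$ needles. The resulting reward class has pseudo-dimension at most $v$. Choose the parameters as follows.

- Under (B), let $\gamma=\Delta$ and $n=\lfloor M/(10\epsilon)\rfloor$. A needle raises the reward by $\theta=1$.
- Under (G), let $\gamma=20\epsilon/M$ and $n=1$. A needle raises the reward by $\theta=2\gamma$.

In both cases $D:=M\theta/n\ge10\epsilon$ and $Mn/\gamma^2=\Theta(\Psi_M)$.

Each gadget has $b$ cells of items $(i,j,a)$ at its last step, and $J=[b]\times[n]$. Cell $k$ consists of the items with $j\in\{k\}\times[n]$, any action, and a leaf allowed by the table.

| Part | Variant | $b$ | Allowed leaves | Order of $GN/\gamma^2$ |
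|---|---|---|---|---|
| (a) | fresh | $1$ | all | $Ad\Psi_M$ |
| (a) | fresh | $v$ | leaf $1$ | $Av\Psi_M$ |
| (b) | fresh | $v$ | one uniformly random leaf per gadget | $Av\Psi_M$ |
| (c) | persistent | $v$ | all | $Adv\Psi_M$ |

A deterministic policy *selects* the items that it reaches with positive probability. It selects at most a $1/A$ fraction of each cell. In every row some policy selects all needles, and each selected needle adds $\theta/(bn)$ to the value. So the suboptimality is $D$ times the fraction of needles missed.

A correct learner has expected suboptimality at most $\epsilon+D/16<D/4$. By Lemma 7, it makes $\Omega(GN/\gamma^2)$ queries inside the cells in expectation. This proves (c). Taking the larger of the first two rows proves (a).

For (b), view the random leaves as internal randomness of the algorithm in Lemma 7, which simulates all answers outside the cells. A single batch is independent of these leaves. In expectation, at most a $1/d$ fraction of its queries fall inside the cells. The batch must therefore have size $\Omega(Adv\Psi_M)$. ∎

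### C.3 Proof of (d)

Use the fresh variant with $m=2^{\lfloor v/2\rfloor}$, $J=[A]^m$ and $\gamma=20\epsilon/M$. For $k\in[m]$, let $e_k(j,a)=\mathbf 1\{j_k=a\}-1/A$.

Each gadget has an independent uniform parameter $(i^*,k^*)\in[d]\times[m]$. The reward is $1/2+\gamma e_{k^*}(j,a)$ at the items $(i^*,j,a)$, and $1/2$ elsewhere. The class has $dm+1\le2^v$ members, so its pseudo-dimension is at most $v$.

Let $T=\lfloor A\log m/(64\gamma^2)\rfloor$. We claim that with at most $dT/8$ episodes, the output chooses $i^*$ in a given gadget with probability at most $3/4$.

This claim proves (d). A wrong leaf costs at least $\gamma/2$, so the expected suboptimality is at least $M\gamma/8=2.5\epsilon$. Suboptimality never exceeds $M\gamma$, so a correct learner has expected suboptimality at most $\epsilon+M\gamma/16=2.25\epsilon$.

**Reduction to one leaf.** Fix a gadget, and let $\mathbb P_0$ be the law under which all its rewards are $1/2$. For a leaf $i$, abort the learner if it is about to visit $i$ for the $(T+1)$-th time. Let $\mathcal E_i$ be the event that it is aborted or that its output chooses $i$. Then

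$$\frac1d\sum_i\mathbb P_0(\mathcal E_i)\le\frac18+\frac1d\le\frac58 .$$

Let $\mathbb P_{i,k}$ be the law under the parameter $(i,k)$. It suffices to show that

$$\frac1m\sum_k\mathbb P_{i,k}(\mathcal E_i)\le\mathbb P_0(\mathcal E_i)+\frac18.\tag{6}$$

**Likelihood ratios.** A visit to $i$ multiplies the likelihood ratio of $\mathbb P_{i,k}$ to $\mathbb P_0$ by $1+2\gamma\xi e_k(j,a)$. Here $\xi=\pm1$ encodes the answer and is a fair sign under $\mathbb P_0$.

Let $L_t(k)$ be this ratio after $t$ visits, frozen once it exceeds $R=\sqrt m/A$ or the run ends. It is a $\mathbb P_0$-martingale with mean one, bounded by $2R$. Put $S_t=\mathbb E_0\sum_kL_t(k)^2$, so that $S_t\ge m$.

Suppose numbers $b_k$ are fixed before $j$ is drawn, while $a$ may depend on $j$. The coordinates of $j$ are independent, so

$$\mathbb E\Big(\sum_kb_ke_k(j,a)\Big)^2\le\sum_{a'}\mathbb E\Big(\sum_kb_ke_k(j,a')\Big)^2\le\sum_kb_k^2.\tag{7}$$

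Use $e_k^2\le e_k+2/A$, and apply (7) with $b_k=L_t(k)^2\le2RL_t(k)$. This gives

$$S_{t+1}-S_t\le4\gamma^2\Big(\frac{2S_t}{A}+2R\sqrt{S_t}\Big)\le\frac{16\gamma^2}{A}S_t .$$

Hence $S_T\le m^{5/4}$.

Let $\bar L=\frac1m\sum_kL_T(k)$. Applying (7) to its martingale increments gives

$$\mathrm{Var}_0(\bar L)\le4\gamma^2TS_T/m^2\le Am^{-3/4}\log m .$$

By optional stopping, the $\mathbb P_{i,k}$-probability that the ratio ever exceeds $R$ is

$$\mathbb E_0\big[L_T(k)\mathbf 1\{L_T(k)>R\}\big]\le\mathbb E_0L_T(k)^2/R .$$

Outside that event, $L_T(k)$ is the true likelihood ratio. Therefore

$$\frac1m\sum_k\mathbb P_{i,k}(\mathcal E_i)\le\mathbb E_0[\bar L\mathbf 1_{\mathcal E_i}]+\frac{S_T}{mR}\le\mathbb P_0(\mathcal E_i)+\sqrt{Am^{-3/4}\log m}+Am^{-1/4}.$$

For $v\ge c\log(dA)$, the last two terms sum to at most $1/8$. This proves (6). ∎

## D Extensions

### D.1 Unknown Features

Suppose a reward-free procedure returns a model $\hat P$ with pushforward coverability at most $d$, such that

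$$\mathbb E_\pi\,\mathrm{TV}\big(\hat P_h(\cdot|s_h,a_h),P_h(\cdot|s_h,a_h)\big)\le\xi\qquad\text{for all }\pi,h.\tag{8}$$

Run our algorithm for case (C) at accuracy $\epsilon/2$, computing with $\hat P$ but collecting its $K'$ episodes in the true MDP. The law of this run is within total variation $K'H\xi$ of a run entirely inside $\hat P$. The values of any policy in the two MDPs differ by at most $H^2\xi$. With $\xi=\min\{\delta/(K'H),\ \epsilon/(4H^2)\}$, the output is $\epsilon$-optimal with probability at least $1-2\delta$. The query bound is unchanged.

Now consider a rank-$d$ MDP whose embeddings lie in finite classes $\Phi$ and $\Upsilon$, every pair from which defines a transition kernel. With probability $1-\delta$, FLAMBE returns a rank-$d$ model satisfying (8), using $\mathrm{poly}(d,A,H,1/\xi,\log(|\Phi||\Upsilon|/\delta))$ episodes (Agarwal et al., 2020).

A rank-$d$ kernel has pushforward coverability at most $d$. Indeed, choose a basis of rows with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, and so is dominated by their sum.

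Thus $\tilde O(A(d+v)\Psi)$ queries suffice, with no dependence on $|\Phi|$ or $|\Upsilon|$.

### D.2 Pairwise Comparisons

Suppose the teacher prefers $x$ to $x'$ at step $h$ with probability $\sigma(r_h(x)-r_h(x'))$, where $\sigma$ is the logistic function. Fix one visited reference item $x_h^0$. Comparisons against it are graded feedback for the class $\{\sigma(g-t):g\in\mathcal R,\ t\in[0,1]\}$, which satisfies the covering condition of Lemma 3.

The inverse $\sigma^{-1}$ is Lipschitz on $[\sigma(-1),\sigma(1)]$. So Lemma 6 yields an estimate of $r_h-r_h(x_h^0)$ with squared error $O(\eta)$ under every policy. The shift does not affect suboptimality. Rescaling to $[0,1]$ and planning shows that $\tilde O(A(d+v)H^3/\epsilon^2)$ comparisons suffice.

### D.3 Low Noise

Let $r_h=\mathbf 1\{f_h^*>1/2\}$, where $f_h^*$ lies in a class satisfying the covering condition of Lemma 3. Instead of a margin, assume that

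$$\Pr_\pi\big(|f_h^*(s_h,a_h)-1/2|\le t\big)\le c_0t^{\varrho}\qquad\text{for all }\pi,h\text{ and }t>0,$$

for constants $c_0\ge1$ and $\varrho\in(0,1]$.

Apply Lemma 6 to $f_h^*$ as a graded reward, and threshold the estimate at $1/2$. Under any policy, the resulting label is wrong with probability at most $c_0t^\varrho+\eta/t^2$. Take $t=(\epsilon/(8c_0H))^{1/\varrho}$ and $\eta=t^2\epsilon/(8H)$. Planning then gives an $\epsilon$-optimal policy with

$$\tilde O\big(HA(d+v)(H/\epsilon)^{1+2/\varrho}\big)$$

queries. For linear MDPs, Theorem 5 of Kong and Yang (2022) gives $\tilde O\big(H\dim^2(\mathcal F)\,(A^4d^{10}\dim^6(\mathcal F)H^8/\epsilon^4)^{1/\varrho}\big)$. Our bound has a smaller exponent in each parameter and does not involve the eluder dimension.
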